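# Online Learning with Drifting Coordinate Probabilities: The Minimax Regret of Stochastic Block Gradient Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic block gradient algorithm computes each of the $n$ partial derivatives of a loss with probability $p_t$ in round $t$. The SBAG algorithm of Liu et al. does not use $p_t$ in its update, yet $O(\sqrt T)$ regret was claimed for it under every schedule $p_t\in[p_{\min},p_{\max}]$. We study what any algorithm can achieve on Lipschitz convex losses when it sees the selected coordinates but not $p_t$, and $p_t$ moves by at most $\delta p_{\min}$ per round. For fixed $n$ and $p_{\min}<p_{\max}$, the minimax regret is $\Theta(\sqrt T+T\delta^n)$, so the claimed rate cannot hold for all schedules. For $\log T\le n\le T^{o(1)}$, $p_t\in[1/n,2/n]$, and $\delta=(\log T)^{-\beta}$, the minimax regret is $T^{1-o(1)}$ if $\beta<1$ and $T^{(1+\beta)/(1+2\beta)+o(1)}$ if $\beta>1$. The exponent therefore jumps from $1$ to $2/3$. The upper bounds come from importance weights that cancel the drift over many time scales.

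## 1. Introduction

Computing a random part of each gradient is a standard way to make training cheaper. In SBAG [1], each coordinate is selected with probability $p_t$, and the masked gradient is passed to an AdaBound step [2]. The analysis in [1] lets $p_t$ vary freely in $[p_{\min},p_{\max}]$ and concludes that the regret is $O(\sqrt T)$. The update never reads $p_t$. Such a guarantee would be valuable when the mask comes from a lossy link or from slow workers, since $p_t$ is then unavailable.

However, a changing $p_t$ gives some losses more weight than others. The learner can try to undo this by estimating $p_t$ from nearby rounds, provided that the schedule moves slowly. We ask how slowly it must move and how much regret remains.

Write $a=p_{\min}$ and $\kappa=p_{\max}/p_{\min}>1$. Let $m=na$ be the smallest expected block size, and suppose that $|p_{t+1}-p_t|\le\delta a$. Our contributions, all for Lipschitz convex losses and learners that are not told $p_t$, are the following.

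(i) For fixed $n$, $a$, and $\kappa$, the minimax regret is $\Theta(\sqrt T+T\delta^n)$. Thus $O(\sqrt T)$ regret is possible exactly when $\delta=O(T^{-1/(2n)})$. The optimal algorithm does not need to know $\delta$ (Theorem 1).

(ii) Let $\kappa$ be fixed, $1\le m=o(\log(aT))$, and $n\ge\log(aT)$. The average regret can be polynomially small in $aT$ exactly when $\delta=O(m/\log(aT))$. When $\delta=(m/\log(aT))^{\beta}$ with $\beta>1$, the optimal average regret is $(aT)^{-\beta/(1+2\beta)+o(1)}$ (Theorem 2).

(iii) Let $\kappa$ and $m\ge1$ be fixed, and let $n$ and $aT$ grow. The rate $\sqrt{T/a}$ of a learner that knows the schedule is attainable exactly when $\delta$ is polynomially small in $aT$. We also find the leading growth of the constant in this rate (Theorem 3).

Section 2 discusses earlier work, and Section 3 defines the problem. The algorithm is given in Section 4 and analyzed in Section 5. Section 6 proves the lower bounds and the three theorems, and Section 7 concludes.

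## 2. Related Work

Wang and Banerjee [3] and Lin et al. [4] proved regret bounds for online coordinate methods. Acharya et al. [5] showed that random coordinate descent is optimal for Lipschitz convex optimization when one coordinate is sampled per query. Gokcesu and Kozat [6] obtained minimax regret bounds for gradients that are missing with known probabilities, and they proposed an empirical method for unknown ones.

For unknown probabilities, Neu and Bartók [7] used a geometric waiting time as an importance weight. Neu and Valko [8] took this waiting time from later rounds, in a model where the probabilities are constant in time. We borrow this device. Under drift, its relative bias is of first order in $\delta$.

The closest work is that of Kocák et al. [9]. They studied $N$-armed bandits in which each additional loss is revealed with an unknown, time-varying probability. Their near-optimal bound requires this probability to be at least $\log T/(2N-2)$, so that a round almost always contains a side observation. Our results concern blocks smaller than logarithmic size. Xiang et al. [10] handled unknown nonstationary participation in federated learning, where the objective does not change with time. To our knowledge, the minimax regret has not been determined as a function of the drift of an unknown observation probability.

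Several of our tools come from statistics. Lee and Weidner [11] used weights with polynomial bias, such as $(1-p/p_*)^2$, for an unknown propensity $p$ near a reference value $p_*$. Higher-order bias correction was developed by Robins et al. [12], and telescoping over scales is the idea behind multilevel Monte Carlo [13]. Our lower bounds use Chebyshev moment matching, as in Wu and Yang [14]. The underlying ambiguity of binomial mixtures without their zero count was pointed out by Link [15]. We handle delays by the usual comparison with undelayed iterates [16].

## 3. Preliminaries

### 3.1. The Online Optimization Problem

Before play, the environment fixes losses $f_1,\dots,f_T$ and a schedule $p_1,\dots,p_T$. In round $t$, the learner chooses $x_t\in\mathcal X\subset\mathbb R^n$. A mask $w_t\in\{0,1\}^n$ is then drawn with independent Bernoulli$(p_t)$ entries, independently of the past. The learner sees only

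$$w_t\quad\text{and}\quad d_t=\operatorname{diag}\{w_t\}\nabla f_t(x_t).$$

It may be randomized, and it knows $T$, $a$, $\kappa$, and $\delta$. Its regret is

$$\widehat R_T=\sum_{t=1}^T\mathbb E f_t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^Tf_t(x).$$

SBAG is such a learner for every choice of its momentum and learning rate parameters.

### 3.2. Relevant Definitions

**Definition 1.** A schedule has *drift* $\delta$ if $a\le p_t\le\kappa a$ and $|p_{t+1}-p_t|\le\delta a$ for all $t$. Here $0<a<\kappa a\le1$.

**Definition 2.** The *minimax regret* $\mathcal R_T(\delta)$ is the infimum over learners of the supremum of $\widehat R_T$. The supremum ranges over schedules with drift $\delta$ and losses satisfying the assumptions of Section 4.2.

The function $\mathcal R_T(\delta)$ is nondecreasing in $\delta$, and $\delta=\kappa-1$ allows every schedule in $[p_{\min},p_{\max}]$. Logarithms are natural, and we put

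$$m=na,\qquad \Lambda=\log(aT),\qquad y=\Lambda/m.$$

**Definition 3.** A *word* is a finite sequence $\omega=(\omega_1,\dots,\omega_{|\omega|})$ of letters from $\{0,\dots,I\}$. For numbers $c_0,\dots,c_I$, write $c_\omega=\prod_r c_{\omega_r}$. A *tree* $\mathcal W$ is a finite nonempty set of words that is closed under taking prefixes. Its *boundary* $\partial\mathcal W$ consists of the words outside $\mathcal W$ obtained by appending one letter to a word of $\mathcal W$.

No word in $\partial\mathcal W$ is a prefix of another. Hence $\sum_{\omega\in\partial\mathcal W}c_\omega\le1$ whenever $c_j\ge0$ and $\sum_jc_j\le1$ (Kraft's inequality).

## 4. Algorithm and Assumptions

### 4.1. Algorithm Design

We want an importance weight whose mean is close to $1/p_t$. A waiting time has mean $S\approx1/p_t$, and it can be corrected through the series

$$1/p_t=S\sum_{k\ge0}(1-p_tS)^k.$$

We estimate different factors from disjoint groups of coordinates. A small group waits a long time for a selection, and the schedule drifts meanwhile. We therefore split $1-p_tS$ into one piece per time scale. Pieces from short scales are small but noisy, while pieces from long scales are larger but accurate. The series is then truncated along a tree.

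The parameters are integers $1\le J\le n$ and $I\ge0$, together with a tree $\mathcal W$ whose words have length at most $J-1$. Choose disjoint groups $G_1,\dots,G_J$ of $s=\lfloor n/J\rfloor$ coordinates each, indexed modulo $J$. For a round $t$ and a group $k$, define the following quantities.

* For $0\le j\le I$, let $\hat\mu_j^k$ be the average of the mask entries of $G_k$ over rounds $t,\dots,t+2^j-1$.
* List the mask entries of $G_k$ round by round, starting from round $t+2^I$. Let $\tau^k$ be the position of the first $1$ in this list.

Set

$$\hat u_j^k=\tau^k(\hat\mu_{j+1}^k-\hat\mu_j^k)\quad(j<I),\qquad \hat u_I^k=1-\tau^k\hat\mu_I^k,$$

$$Z^k=\tau^k\sum_{\omega\in\mathcal W}\prod_{r=1}^{|\omega|}\hat u_{\omega_r}^{k+r}. \tag{1}$$

The gradient estimate is $\hat g_{t,i}=Z^kd_{t,i}$ for $i\in G_k$. Coordinates outside all groups use $Z^1$. The estimate is available at the end of round $t+D_t$, where

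$$D_t=2^I-1+\max_k\lceil\tau^k/s\rceil.$$

The step size is determined by

$$H=2^I+\frac1{as},\qquad \sigma_j=2\kappa\Big(1+\frac1{\sqrt{as2^j}}\Big),\qquad \Sigma=\sum_{\omega\in\mathcal W}\sigma_\omega,\qquad V=\frac{16\kappa}{a}H^4\,5^{6J}\Sigma^2.$$

Since $s\ge n/(2J)$, we always have $1/(as)\le2J/m$.

> **Algorithm 1: Block gradient method with delayed weights.**
>
> **Parameters:** $J$, $I$, $\mathcal W$, and $\eta=1/(2\sqrt{VT})$.
>
> **For** $t=1,\dots,T$:
> 1. Play $x_t=\Pi_{\mathcal X}\big(-\eta\sum_{r:\,r+D_r<t}\hat g_r\big)$, where $\Pi_{\mathcal X}$ is the Euclidean projection.
> 2. Observe and store $w_t$ and $d_t$.
> 3. Compute $\hat g_r$ from (1) for every $r$ with $r+D_r=t$.

The algorithm evaluates no partial derivatives other than those in $d_t$.

### 4.2. Assumptions

**Assumption 1.** The losses are convex and differentiable, with $\|\nabla f_t(x)\|\le1$ on $\mathcal X$.

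**Assumption 2.** The set $\mathcal X$ is a closed convex subset of the Euclidean unit ball and contains $\pm e_1$.

For the unit ball, these are the assumptions of [1] after rescaling. Playing $x_t=0$ shows that $\mathcal R_T(\delta)\le T$.

## 5. Convergence Analysis

For the analysis, extend the schedule by $p_t=p_T$ for $t>T$, and draw masks for these rounds too. This defines every $\hat g_t$ and does not affect the play. Let $\mathcal H^t$ be the history before round $t$.

For fixed $t$, put $S=\mathbb E\tau^k$, $\mu_j=\mathbb E\hat\mu_j^k$, and $u_j=\mathbb E\hat u_j^k$. These numbers do not depend on $k$. We first compute the bias.

**Lemma 1.** *For every schedule in $[a,\kappa a]$,*

$$\mathbb E[\hat g_t\mid\mathcal H^t]=(1-q_t)\nabla f_t(x_t),\qquad q_t=\sum_{\omega\in\partial\mathcal W}u_\omega.$$

*Moreover, $S\le1/a$ and*

$$|1-p_tS|\le\sum_{r\ge1}(1-a)^{r-1}\big|p_{t+2^I+\lfloor(r-1)/s\rfloor}-p_t\big|. \tag{2}$$

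*If the drift is $\delta$, then $|1-p_tS|\le\delta H$.*

*Proof.* The variable $\tau^k$ uses different rounds from the averages $\hat\mu_j^k$. Hence $u_j=S(\mu_{j+1}-\mu_j)$ for $j<I$, and $u_I=1-S\mu_I$. Since $\mu_0=p_t$, we get $\sum_ju_j=1-p_tS$.

The factors in each term of (1) use distinct groups. Also, $Z^k$ is independent of $\mathcal H^t$ and of $w_{t,i}$ for each coordinate $i$ that uses $Z^k$. The gradient is therefore multiplied in expectation by

$$p_tS\sum_{\omega\in\mathcal W}u_\omega=\Big(1-\sum_ju_j\Big)\sum_{\omega\in\mathcal W}u_\omega=1-\sum_{\omega\in\partial\mathcal W}u_\omega.$$

Let $\tilde p_r=p_{t+2^I+\lfloor(r-1)/s\rfloor}$ be the mean of the $r$th entry in the list defining $\tau^k$. Then

$$\sum_r\tilde p_r\,\mathbb P(\tau^k\ge r)=\sum_r\mathbb P(\tau^k=r)=1,\qquad S=\sum_r\mathbb P(\tau^k\ge r).$$

Together with $\mathbb P(\tau^k\ge r)\le(1-a)^{r-1}$, these identities give $S\le1/a$ and (2). Under drift $\delta$, we have $|\tilde p_r-p_t|\le\delta a(2^I+(r-1)/s)$. Summing this in (2) gives at most $\delta H$. ∎

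Next, we account for the variance and the delay.

**Lemma 2.** *For every schedule in $[a,\kappa a]$, Algorithm 1 satisfies*

$$\widehat R_T\le2\sum_{t=1}^T|q_t|+8H^2\,125^J\,\Sigma\sqrt{\kappa T/a}. \tag{3}$$

*Proof.* We first show that

$$\mathbb E\big[\|\hat g_t\|^2(1+D_t)^4\big]\le V. \tag{4}$$

Condition on $\tau^1,\dots,\tau^J$, and put $Y=\prod_k(1+a\tau^k)$. We have

$$\mathbb E(\hat\mu_j^k)^2\le(\kappa a)^2+\frac{\kappa a}{s2^j}\le\Big(\frac{a\sigma_j}2\Big)^2.$$

The sequence $\sigma_j$ is decreasing and at least $1$. Hence the conditional $L^2$ norm of $\hat u_j^k$ is at most $(1+a\tau^k)\sigma_j$. By independence between groups and Minkowski's inequality, the conditional $L^2$ norm of $Z^k$ is at most $Y\Sigma/a$. Since $p_t\le\kappa a$,

$$\mathbb E[\|\hat g_t\|^2\mid\tau^1,\dots,\tau^J]\le\kappa Y^2\Sigma^2/a.$$

Moreover, $1+D_t\le2HY$. Finally, $\mathbb P(a\tau^k>x)\le e^{1-x}$, so the $L^6$ norm of $1+a\tau^k$ is at most $2+720^{1/6}<5$. Thus $\mathbb EY^6\le5^{6J}$, which proves (4).

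Let $x^*$ be an optimal comparator, and let $\bar x_t=\Pi_{\mathcal X}(-\eta\sum_{r<t}\hat g_r)$. The bound for follow-the-regularized-leader [17, Theorem 2.11], which holds for any sequence of vectors, gives

$$\sum_t\langle\hat g_t,\bar x_t-x^*\rangle\le\frac1{2\eta}+\eta\sum_t\|\hat g_t\|^2.$$

Projection is nonexpansive, so

$$\|x_t-\bar x_t\|\le\eta\sum_{r<t}\|\hat g_r\|\mathbf 1\{D_r\ge t-r\}.$$

By (4) and the Cauchy–Schwarz inequality,

$$\mathbb E\big[\|\hat g_t\|\,\|\hat g_r\|\mathbf 1\{D_r\ge t-r\}\big]\le\frac V{(1+t-r)^2}.$$

It follows that

$$\mathbb E\sum_t\langle\hat g_t,x_t-x^*\rangle\le\frac1{2\eta}+2\eta TV=2\sqrt{VT}.$$

The decision $x_t$ is $\mathcal H^t$-measurable. Convexity and Lemma 1 therefore yield

$$\mathbb Ef_t(x_t)-f_t(x^*)\le\mathbb E\langle\hat g_t,x_t-x^*\rangle+2|q_t|.$$

Summing over $t$ proves (3). ∎

The *one-scale choice* takes $I=0$ and all words of length less than $J$. It has

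$$q_t=(1-p_tS)^J,\qquad \Sigma\le J\sigma_0^{J-1}. \tag{5}$$

This choice suffices for Theorems 1 and 3. For Theorem 2, we truncate the series by the size of its terms instead of their degree.

**Lemma 3.** *Let $\delta>0$, $J\le n$, and $2^I\ge2J/m$. Put $\alpha_j=3\delta2^j$. Suppose that $\varepsilon,\gamma\in(0,1)$ and $\zeta>0$ satisfy*

$$\alpha_I^J\le\varepsilon,\qquad \sum_{j=0}^I\alpha_j^\gamma\le1,\qquad 4\kappa\sum_{j=0}^I2^{(I-j)/2}\alpha_j^\zeta\le1. \tag{6}$$

*Then*

$$\mathcal R_T(\delta)\le2T\varepsilon^{1-\gamma}+32\cdot4^I\,125^J J\,\varepsilon^{-\zeta}\sqrt{\kappa T/a}. \tag{7}$$

*Proof.* Since $1/(as)\le2^I$, we have $H\le2^{I+1}$ and $\sigma_j\le4\kappa2^{(I-j)/2}$. The drift bound gives $|\mu_j-p_t|\le\delta a2^j$. By Lemma 1,

$$|u_j|\le\delta(2^j+2^{j+1})=\alpha_j\quad(j<I),\qquad |u_I|\le\delta H+\delta2^I\le\alpha_I.$$

Take $\mathcal W=\{\omega:\alpha_\omega>\varepsilon\}$. The first condition in (6) makes this a tree with words of length less than $J$. Boundary words have $\alpha_\omega\le\varepsilon$, so Kraft's inequality gives

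$$|q_t|\le\varepsilon^{1-\gamma}\sum_{\omega\in\partial\mathcal W}\alpha_\omega^\gamma\le\varepsilon^{1-\gamma}.$$

Words in $\mathcal W$ have $\alpha_\omega>\varepsilon$, so

$$\Sigma\le\varepsilon^{-\zeta}\sum_{\omega\in\mathcal W}\sigma_\omega\alpha_\omega^\zeta\le\varepsilon^{-\zeta}\sum_{r=0}^{J-1}\Big(\sum_j\sigma_j\alpha_j^\zeta\Big)^r\le J\varepsilon^{-\zeta}.$$

Substituting both estimates into (3) gives (7). ∎

## 6. Performance Limits

### 6.1. Hard Instances

Our hard schedules are sequences of tents with random heights. A linear loss is placed at each peak, and its sign is correlated with the height. The correlation is chosen so that the average loss has a preferred direction that the feedback hardly reveals.

**Lemma 4.** *Let $\ell,L\ge1$ be integers, and let $0<\rho\le\min\{1,\kappa-1,\ell\delta\}$. There are numbers $\Delta\ge(\rho/6)^L$ and $\chi\ge0$ such that, for every $\lambda\in(0,1]$,*

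$$\mathcal R_T(\delta)\ge\frac\lambda2\Big\lfloor\frac T{2\ell-1}\Big\rfloor\big(\Delta-\lambda\sqrt{T\chi}\big). \tag{8}$$

*If $\ell=1$, then also*

$$\mathcal R_T(\delta)\ge\frac{\lambda T\Delta}2\big(1-\lambda\sqrt{T\chi}\big). \tag{9}$$

*Here $\chi=0$ if $L\ge n(2\ell-1)$. If $a\le1/4$ and $L\ge m\ell\rho^2$, then*

$$\chi\le4a\,(em\ell\rho^2/L)^L. \tag{10}$$

*Proof.* **Step 1: the heights.** Map $[-1,1]$ affinely onto $[a,a(1+\rho)]$. Let $z_0,\dots,z_L$ be the images of the extremal points of the Chebyshev polynomial $\mathsf T_L$, and let $c$ be the midpoint of the interval.

Let $\phi_j$ be the Lagrange basis polynomials for these nodes. The values $\phi_j(0)$ alternate in sign, so interpolating the rescaled $\mathsf T_L$ gives $\sum_j|\phi_j(0)|=\mathsf T_L(1+2/\rho)$. Put

$$\Delta=1/\mathsf T_L(1+2/\rho),\qquad \nu_j=\Delta\phi_j(0),\qquad \nu(Q)=\sum_j\nu_jQ(z_j).$$

Then $\sum_j|\nu_j|=1$ and

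$$\nu(Q)=\Delta\,Q(0)\quad\text{whenever }\deg Q\le L. \tag{11}$$

The inequality $\mathsf T_L(x)\le(2x)^L$ for $x\ge1$ gives $\Delta\ge(\rho/6)^L$.

**Step 2: the environment.** Fix a hidden sign $h\in\{\pm1\}$. Divide time into epochs of $2\ell-1$ rounds. Independently for each epoch, draw a height $z$ and a sign $\xi$ as follows.

* With probability $1/2$, take $z=c$ and let $\xi$ be a fair sign.
* With probability $|\nu_j|/2$, take $z=z_j$ and let $\xi$ have mean $h\lambda\operatorname{sgn}\nu_j$.

At offset $r$ from the center of the epoch, use the probability $a+(z-a)(1-|r|/\ell)$. The loss is $\xi\langle e_1,x\rangle$ at the center and zero elsewhere. Leftover rounds have probability $a$ and zero loss. Consecutive probabilities differ by at most $a\rho/\ell\le a\delta$, including between epochs. By (11), $\mathbb E_h\xi=h\lambda\Delta/2$.

**Step 3: the information in one epoch.** Let $N=n(2\ell-1)$, and let $v\in\{0,1\}^N$ have independent Bernoulli$(z)$ entries. Identify $v_1$ with the first coordinate at the center of the epoch.

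The feedback of the epoch can be simulated from $(v,v_1\xi)$ without knowing $h$ or $z$. At offset $r$, keep each bit with probability $1-|r|/\ell$, and otherwise replace it by a fresh Bernoulli$(a)$ bit. In particular, the feedback does not depend on the learner's decisions.

Let $Q_h$ be the law of $(v,v_1\xi)$, and let $P_v(z)=z^{|v|}(1-z)^{N-|v|}$. The laws $Q_+$ and $Q_-$ agree on outcomes with $v_1=0$. For an outcome with $v_1=1$,

$$|Q_+-Q_-|=\tfrac\lambda2|\nu(P_v)|,\qquad Q_++Q_-\ge\tfrac12P_v(c).$$

Summing over $v$ and both signs gives

$$\sum\big(\sqrt{Q_+}-\sqrt{Q_-}\big)^2\le\sum\frac{(Q_+-Q_-)^2}{Q_++Q_-}\le\lambda^2\chi,\qquad \chi:=\sum_{v:\,v_1=1}\frac{\nu(P_v)^2}{P_v(c)}.$$

This squared Hellinger distance is subadditive over independent epochs, and its square root bounds total variation [18, Section 2.4]. Thus the two laws of all the feedback have total variation distance $\mathrm{TV}\le\lambda\sqrt{T\chi}$.

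To evaluate $\chi$, use the identity

$$\sum_{v:\,v_1=1}\frac{P_v(z)P_v(z')}{P_v(c)}=\frac{zz'}c\Big(1+\frac{(z-c)(z'-c)}{c(1-c)}\Big)^{N-1}.$$

Expand the power and apply $\nu$ in both variables. By (11), the terms with exponent $j<L$ vanish, so

$$\chi=\frac1c\sum_{j=L}^{N-1}\binom{N-1}j\frac{\nu\big(z(z-c)^j\big)^2}{(c(1-c))^j}.$$

This sum is empty if $L\ge N$. If $a\le1/4$, then $c(1-c)\ge a/2$ and $|\nu(z(z-c)^j)|\le2a(a\rho/2)^j$. Hence $\chi\le4a\sum_{j\ge L}(m\ell\rho^2)^j/j!$. The inequality $\sum_{j\ge L}x^j/j!\le(ex/L)^L$, valid for $0\le x\le L$, gives (10).

**Step 4: the regret.** Let $t$ be the center of an epoch. The comparator $-he_1$ has expected loss $-\lambda\Delta/2$ in this round. The learner has expected loss $h\,\mathbb E_hF$, where

$$F=\frac\lambda2\sum_j\nu_j\,\mathbb E\big[\langle e_1,x_t\rangle\mid\text{feedback of earlier epochs},\ z=z_j\big].$$

As a function of the earlier feedback, $F$ does not depend on $h$. Averaged over $h$, the regret in this round is therefore at least

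$$\lambda\Delta/2-\mathrm{TV}\cdot\sup|F|.$$

We always have $|F|\le\lambda/2$. If $\ell=1$, then $x_t$ is chosen before any feedback from the current epoch, so $|F|\le\lambda\Delta/2$. Summing over epochs gives (8) and (9) on average over the environment. Some deterministic sequence of losses and probabilities attains at least this average. ∎

We record one consequence. Suppose that $a\le1/4$ and $0<\delta\le\min\{1,\kappa-1\}$. Apply (9) with $\rho=\delta$ and $\lambda=\min\{1,1/(2\sqrt{T\bar\chi})\}$, where $\bar\chi$ is the right side of (10). Since $36e<100$, every integer $L\ge m\delta^2$ satisfies

$$\mathcal R_T(\delta)\ge\frac1{16}\min\Big\{T\Big(\frac\delta6\Big)^L,\ \sqrt{\frac Ta}\Big(\frac L{100m}\Big)^{L/2}\Big\}. \tag{12}$$

### 6.2. Fixed Dimension

**Theorem 1.** *Fix $n$, $a$, and $\kappa>1$. There are constants $c,C>0$, depending only on these parameters, such that for all $T\ge1$ and $0\le\delta\le\kappa-1$,*

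$$c(\sqrt T+T\delta^n)\le\mathcal R_T(\delta)\le C(\sqrt T+T\delta^n).$$

*Moreover, one algorithm that does not know $\delta$ satisfies, on every schedule in $[a,\kappa a]$,*

$$\widehat R_T\le C\sqrt T+2a^{-2n}\sum_{t<T}|p_{t+1}-p_t|^n. \tag{13}$$

*Proof.* Use the one-scale choice with $J=n$ and $s=1$. By (2) and the triangle inequality,

$$|1-p_tS|\le\frac1a\sum_{r\ge0}(1-a)^r|p_{t+r+1}-p_{t+r}|.$$

Equation (5) and Minkowski's inequality in $\ell_n$ give

$$\sum_t|q_t|\le a^{-2n}\sum_t|p_{t+1}-p_t|^n.$$

Lemma 2 now proves (13), and hence the upper bound.

For $\delta>0$, apply (9) with $L=n$, $\lambda=1$, and $\rho=\min\{1,\delta\}\ge\delta/\kappa$. Then $\chi=0$, so $\mathcal R_T(\delta)\ge\frac T2(\delta/(6\kappa))^n$.

Finally, take a constant schedule and losses $\xi_t\langle e_1,x\rangle$ with independent fair signs. The expected regret is at least $\mathbb E|\sum_t\xi_t|\ge\sqrt{T/3}$. Averaging the two lower bounds completes the proof. ∎

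**Remark 1.** Taking $\delta=\kappa-1$ shows that SBAG has linear worst-case regret whenever $p_{\min}<p_{\max}$. This contradicts the uniform $O(\sqrt T)$ conclusion drawn from Theorem 1 of [1]. The displayed bound (39) there contains the term $\sqrt T\sum_i\|d_{1:T,i}\|^2$, which can have order $T^{3/2}$. Our lower bounds do not apply to an update that reads $p_t$: gradient descent with $d_t/p_t$ has regret $O(\sqrt{T/a})$.

### 6.3. Small Blocks in High Dimension

**Theorem 2.** *Fix $\kappa>1$. Consider a sequence of problems with $m\ge1$, $n\ge\Lambda$, and $y=\Lambda/m\to\infty$.*

*(a) If $\delta y\to\infty$, then $\mathcal R_T(\delta)=T(aT)^{-o(1)}$.*

*(b) If $\delta y\le A$ for a constant $A>0$, then eventually $\mathcal R_T(\delta)\le T(aT)^{-c}$, where $c=c(A,\kappa)>0$.*

*(c) If $\delta=y^{-\beta+o(1)}$ for a constant $\beta>1$, then*

$$\mathcal R_T(\delta)=T\,(aT)^{-\frac\beta{1+2\beta}+o(1)}.$$

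*Proof.* The hypotheses imply that $\Lambda\to\infty$, $y\le\Lambda$, and $a\le1/y\to0$. Recall that $\sqrt{T/a}=Te^{-\Lambda/2}$.

**(a)** Take $\ell=\lceil1/\delta\rceil$, $\rho=\min\{1,\kappa-1\}$, and $\lambda=1$ in Lemma 4. Put $y'=y/\ell$, which tends to infinity, and let $L=\lceil2\Lambda/\log y'\rceil$. Then $L=o(\Lambda)$, so $\Delta\ge e^{-o(\Lambda)}$.

Since $m\ell=\Lambda/y'$, inequality (10) gives

$$T\chi\le4e^\Lambda\Big(\frac{e\log y'}{2y'}\Big)^L\le e^{-(1-o(1))\Lambda}.$$

Eventually $\ell\le\Lambda$, so (8) yields $\mathcal R_T(\delta)\ge Te^{-o(\Lambda)}$. The matching bound is $\mathcal R_T(\delta)\le T$.

**(b)** By monotonicity, assume that $\delta=A/y$. Put

$$c_0=\min\{1/20,\ 1/(384\kappa A)\},\qquad J=\lceil c_0\Lambda\rceil,$$

and choose $I$ with $4c_0y\le2^I<8c_0y$. Eventually $J\le n$ and $2^I\ge2J/m$. Also, $\alpha_I\le24c_0A\le1/(16\kappa)$.

Since $\sum_{j\ge0}2^{-j/2}<4$, conditions (6) hold with $\varepsilon=e^{-J}$, $\gamma=1/2$, and $\zeta=1$. Using $125e<e^6$ in (7), we obtain

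$$\mathcal R_T(\delta)/T\le2e^{-c_0\Lambda/2}+e^{-\Lambda/2+6c_0\Lambda+o(\Lambda)}.$$

This proves the claim with $c=c_0/3$.

**(c)** For the lower bound, take $L=\lceil\Lambda/((1+2\beta)\log y)\rceil$ in (12). Then

$$L=o(\Lambda),\qquad L\log y=\frac{\Lambda}{1+2\beta}+o(\Lambda),\qquad L/m=y^{1-o(1)}.$$

The two terms in the minimum are

$$T\exp\Big(-\frac{\beta\Lambda}{1+2\beta}+o(\Lambda)\Big)\quad\text{and}\quad T\exp\Big(-\frac\Lambda2+\frac\Lambda{2(1+2\beta)}+o(\Lambda)\Big).$$

Their leading exponents are equal, which proves the lower bound.

For the upper bound, choose $I$ with $y\le2^I<2y$, so that $\alpha_I=y^{1-\beta+o(1)}$. Put

$$\varepsilon=e^{-\beta\Lambda/(1+2\beta)},\qquad J=\lceil\log\varepsilon/\log\alpha_I\rceil.$$

Then $\alpha_I^J\le\varepsilon$ and $J=O(\Lambda/\log y)=o(\Lambda)$. In particular, eventually $J\le n$ and $2J/m\le2^I$.

Fix $\gamma\in(0,1)$ and $\zeta\in(1/(2\beta),1/2)$. Since $I=O(\log y)$,

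$$\sum_j\alpha_j^\gamma\le(I+1)\alpha_I^\gamma\to0,$$

$$\sum_j2^{(I-j)/2}\alpha_j^\zeta\le(I+1)2^{I/2}(3\delta)^\zeta=y^{1/2-\beta\zeta+o(1)}\to0.$$

Thus (6) eventually holds, and Lemma 3 gives

$$\limsup\frac1\Lambda\log\frac{\mathcal R_T(\delta)}T\le\max\Big\{-\frac{(1-\gamma)\beta}{1+2\beta},\ -\frac12+\frac{\zeta\beta}{1+2\beta}\Big\}.$$

As $\gamma\downarrow0$ and $\zeta\downarrow1/(2\beta)$, both entries tend to $-\beta/(1+2\beta)$. ∎

For $p_t\in[1/n,2/n]$ and $\log T\le n\le T^{o(1)}$, we have $m=1$ and $\Lambda=(1+o(1))\log T$. Parts (a) and (c) then give the exponents stated in the abstract.

The jump reflects a change in the hard instance. When $\beta<1$, the schedule can change by a constant factor while only $o(\log T)$ coordinates are selected on average, and wide tents are hard. When $\beta>1$, fluctuations from one round to the next already attain the minimax exponent.

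Finally, we identify when the rate for a known schedule survives.

**Theorem 3.** *Fix $\kappa>1$ and $m\ge1$, and let $n\to\infty$ and $aT\to\infty$. There is a constant $C=C(m,\kappa)$ such that, for each fixed $\theta\in(0,1/4]$ and $\delta=(aT)^{-\theta}$, eventually*

$$e^{-C/\theta}\,\theta^{-1/(4\theta)}\sqrt{T/a}\le\mathcal R_T(\delta)\le e^{C/\theta}\,\theta^{-1/(4\theta)}\sqrt{T/a}. \tag{14}$$

*Consequently, for an arbitrary sequence of positive drifts, $\mathcal R_T(\delta)=O(\sqrt{T/a})$ if and only if $\liminf\log(1/\delta)/\Lambda>0$.*

*Proof.* Use the one-scale choice with $J=\lceil1/(2\theta)\rceil+1$. Then $H\le3J$ and $\sigma_0\le5\kappa\sqrt J$. Lemmas 1 and 2, together with (5), give

$$\mathcal R_T(\delta)\le2T(3J\delta)^J+e^{O(J)}J^{J/2}\sqrt{T/a}.$$

The first term is $o(\sqrt{T/a})$ because $\theta J>1/2$.

For the lower bound, use (12) with $L=\lceil1/(2\theta)\rceil-1\ge1$. Since $\theta L<1/2$, the second term of the minimum is eventually the smaller one. Both $\frac12J\log J$ and $\frac12L\log L$ equal $\frac1{4\theta}\log\frac1\theta+O(1/\theta)$, which proves (14).

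If the lower limit is positive, then (14) and monotonicity give $\mathcal R_T(\delta)=O(\sqrt{T/a})$. Otherwise, along a subsequence, $\delta\ge(aT)^{-\theta}$ eventually holds for every fixed $\theta>0$. The constant in the lower bound of (14) is unbounded as $\theta\downarrow0$, so $\mathcal R_T(\delta)/\sqrt{T/a}$ is unbounded. ∎

## 7. Conclusion

An update that does not read the coordinate probability cannot have $O(\sqrt T)$ regret under all schedules, and the drift of the schedule determines what is possible. In fixed dimension, the drift costs $\Theta(T\delta^n)$. With small blocks in high dimension, polynomially small average regret becomes possible at $\delta\asymp m/\log(aT)$. Below this threshold, Theorem 2(c) gives the exact exponent.

Two questions remain open. We have not determined the exponent in the critical window $\delta\asymp m/\log(aT)$, and the constants in Theorem 1 are not sharp in $n$ or $p_{\min}$. All results concern convex losses and schedules fixed before play.

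## References

[1] J. Liu, B. Li, Y. Zhou, X. Zhao, J. Zhu, and M. Zhang, "Online learning for DNN training: a stochastic block adaptive gradient algorithm," *Computational Intelligence and Neuroscience*, Article ID 9337209, 2022.

[2] L. Luo, Y. Xiong, Y. Liu, and X. Sun, "Adaptive gradient methods with dynamic bound of learning rate," in *ICLR*, 2019.

[3] H. Wang and A. Banerjee, "Randomized block coordinate descent for online and stochastic optimization," arXiv:1407.0107, 2014.

[4] Y. Lin, I. Shames, and D. Nešić, "Online convex optimization using coordinate descent algorithms," arXiv:2201.10017, 2022.

[5] J. Acharya, C. L. Canonne, P. Mayekar, and H. Tyagi, "Information-constrained optimization: can adaptive processing of gradients help?" arXiv:2104.00979, 2021.

[6] H. Gokcesu and S. S. Kozat, "Minimax optimal online stochastic learning for sequences of convex functions under sub-gradient observation failures," arXiv:1904.09369, 2019.

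[7] G. Neu and G. Bartók, "An efficient algorithm for learning with semi-bandit feedback," in *ALT*, 2013.

[8] G. Neu and M. Valko, "Online combinatorial optimization with stochastic decision sets and adversarial losses," in *NeurIPS*, 2014.

[9] T. Kocák, G. Neu, and M. Valko, "Online learning with Erdős–Rényi side-observation graphs," in *UAI*, 2016.

[10] M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, and L. Su, "Efficient federated learning against heterogeneous and non-stationary client unavailability," arXiv:2409.17446, 2024.

[11] S. Lee and M. Weidner, "Bounding treatment effects by pooling limited information across observations," arXiv:2111.05243, 2021.

[12] J. Robins, L. Li, E. Tchetgen, and A. van der Vaart, "Higher order influence functions and minimax estimation of nonlinear functionals," *IMS Collections*, vol. 2, 2008.

[13] M. B. Giles, "Multilevel Monte Carlo path simulation," *Operations Research*, vol. 56, no. 3, 2008.

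[14] Y. Wu and P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Annals of Statistics*, vol. 47, no. 2, 2019.

[15] W. A. Link, "Nonidentifiability of population size from capture-recapture data with heterogeneous detection probabilities," *Biometrics*, vol. 59, no. 4, 2003.

[16] K. Quanrud and D. Khashabi, "Online learning with adversarial delays," in *NeurIPS*, 2015.

[17] S. Shalev-Shwartz, "Online learning and online convex optimization," *Foundations and Trends in Machine Learning*, vol. 4, no. 2, 2012.

[18] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
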